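# Does the Noise Have to Be Random in Variance-Dependent Contextual Bandits?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-dependent regret bounds replace the horizon $T$ by the total variance of independent zero-mean noise. We ask what survives when the noise is an arbitrary sequence, each term is fixed before the learner acts, and $\Lambda$ is the sum of squares. For a realizable class $\mathcal F$ with eluder dimension $d$ and $A\le d$ actions, Jia, Qian, Rakhlin and Wei (2024) found the rate $\sqrt{A\Lambda}+d$ for random noise with revealed variances. Without randomness, the regret still depends on $T$ only logarithmically, but the rate changes.

- **Known $\Lambda$.** When $d\gtrsim A\log|\mathcal F|$, the minimax regret is $\min\{\sqrt{Ad\Lambda\log|\mathcal F|}+d,\ \sqrt{AT\log|\mathcal F|}\}$, up to powers of $\log T$. The number of actions and the eluder dimension multiply.
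- **Unknown $\Lambda$.** No learner attains this rate for all $\Lambda$. The best possible guarantees form the family $\gamma+Ad\Lambda/\gamma$ with $\gamma\gtrsim d$, up to powers of $\log(|\mathcal F|T)$.

Both penalties disappear if $d$ is replaced by the eluder dimension $d_\partial$ of the differences between actions. One algorithm then achieves $\tilde O(\sqrt{\min\{A,d_\partial\}\Lambda\log|\mathcal F|}+d_\partial\log|\mathcal F|)$ without knowing $\Lambda$.

## 1 Introduction

A contextual bandit learner repeatedly sees a context, picks one of $A$ actions, and learns only that action's reward. If the mean reward lies in a known finite class $\mathcal F$, the worst-case regret over $T$ rounds is about $\sqrt{AT\log|\mathcal F|}$ (Agarwal et al., 2012; Foster and Rakhlin, 2020).

Smaller regret is possible when the total noise variance $\Lambda$ is small (Zhao et al., 2023; Wang et al., 2024; Pacchiano, 2024). Jia et al. (2024) showed that the improvement depends on the eluder dimension $d$ and on when the variance is chosen. Their *weak* adversary chooses it before the learner acts. If it is then revealed and $A\le d$, the rate is $\sqrt{A\Lambda}+d$. Their *strong* adversary chooses it after the learner acts, and forces regret $\sqrt{d\Lambda}+d$. In both cases the noise itself is a fresh zero-mean random variable.

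We ask what happens if the weak adversary chooses *the noise itself*. Drift, seasonality and correlated shocks all perturb rewards without reacting to the current action, and none of them is a martingale difference.

There are two plausible answers. The learner's own randomization might replace the randomness of the noise at no cost. This happens for the worst-case rate (Auer et al., 2002) and for second-order bounds without contexts (Wei and Luo, 2018). Alternatively, a power of $T$ might return. A sequence with sum of squares $\Lambda$ can corrupt the rewards by $\sqrt{\Lambda T}$ in total, and second-order bounds for agnostic contextual bandits must contain a factor $T^{1/4}$ (Wei et al., 2020).

Neither answer is right. The rate is $\sqrt{Ad\Lambda}+d$, and attaining it requires knowledge of $\Lambda$.

The extra factor has a simple source. The eluder dimension treats two functions as distinguishable even if they differ only by a shift common to all actions. Random noise cannot hide such a shift for long, but chosen noise can cancel it. We show that shifts of size $1/\sqrt d$ can bring the eluder dimension of a hard class down to $d$. Cancelling them restores the hard class for about $d\Lambda$ rounds. Our upper bounds show that the adversary can do essentially nothing worse. Appendix A reviews further related work.

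## 2 Preliminaries

The learner knows a context space $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, a horizon $T\ge2$, and a finite class $\mathcal F\subset[0,1]^{\mathcal X\times\mathcal A}$.

In round $t$, an adversary picks a context $x_t$ and a number $\epsilon_t$. It may use the true function $f^\star$ and the whole past, including the learner's past coins. The learner sees $x_t$, draws $a_t$ with fresh coins, and observes $r_t=r_t(a_t)$, where
$$r_t(a)=f^\star(x_t,a)+\epsilon_t\in[0,1]\qquad\text{for all }a\in\mathcal A .$$
The *energy* of the noise and the regret are
$$\Lambda=\sum_{t=1}^T\epsilon_t^2,\qquad R_T=\sum_{t=1}^T\Delta_t(a_t),\qquad \Delta_t(a)=\max_bf^\star(x_t,b)-f^\star(x_t,a).$$
Zero-mean noise whose law does not depend on the action is a special case, in which $\mathbb E\Lambda$ is the total variance.

**Assumption 2.1 (Realizability).** $f^\star\in\mathcal F$.

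**Definition 2.1 (Eluder dimension; Russo and Van Roy, 2013).** For a class $\mathcal G$ of real functions, $d_{\rm elu}(\mathcal G;\alpha)$ is the greatest length of a sequence $(z_i,g_i,g_i')$ with $g_i,g_i'\in\mathcal G$ such that, for some $\alpha_0\ge\alpha$ and every $i$,
$$\sum_{j<i}(g_i(z_j)-g_i'(z_j))^2\le\alpha_0^2\quad\text{and}\quad|g_i(z_i)-g_i'(z_i)|>\alpha_0 .$$

In upper bounds, $d\ge1$ is a known bound on $d_{\rm elu}(\mathcal F;1/T^2)$. For a confidence level $\delta\in(0,1)$, put
$$\iota=\log(100T^2/\delta),\qquad L=\log|\mathcal F|+\iota .$$
The symbols $c,C,\lesssim$ involve only absolute constants, and $\tilde O$ hides powers of $\iota$.

We write $\pi_f(x)$ for a fixed maximizer of $f(x,\cdot)$. Our algorithms keep nested version spaces $\mathcal F=\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$ and act arbitrarily if these become empty. The *plausible actions* are $\mathcal A_t=\{\pi_f(x_t):f\in\mathcal F_t\}$. The *scale* of a number $u>0$ is the power of two $w$ with $w/2<u\le w$.

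## 3 Results Overview

Table 1 places our three results next to the bounds of Jia et al. (2024).

**Table 1.** Rates up to powers of $\log(T/\delta)$. The lower bounds are shown in the range where they are below the worst-case rate, with $d$ at least of order $A\log|\mathcal F|$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Random noise, weak adversary, revealed variance (Jia et al.) | $\sqrt{A\Lambda L}+dL$ | $\sqrt{A\Lambda}+d$ |
| Random noise, strong adversary (Jia et al.) | $d\sqrt{\Lambda L}+dL$ | $\sqrt{d\Lambda}+d$ |
| Arbitrary noise, known $\Lambda$ | $\sqrt{Ad\Lambda L}+d+L$ (Thm 4.2) | $\sqrt{Ad\Lambda L}+d$ (Thm 4.1) |
| Arbitrary noise, unknown $\Lambda$, regret $\gamma$ at $\Lambda=0$ | $\gamma+Ad\Lambda L/\gamma$ (Thm 5.2) | $Ad\Lambda/\gamma$ for $\Lambda\le T/d$ (Thm 5.1) |
| Arbitrary noise, unknown $\Lambda$, contrast dimension | $\sqrt{\min\{A,d_\partial\}\Lambda L}+d_\partial L$ (Thm 6.1) | |

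### 3.1 Known Energy Case (Section 4)

The bounds match jointly in $A$, $d$, $\Lambda$ and $\log|\mathcal F|$. Suppose $d\ll\sqrt{AT}$. With random noise, the worst-case rate can be beaten as soon as $\Lambda\ll T$. With arbitrary noise, the threshold drops to $\Lambda\ll T/d$.

It is essential that $\epsilon_t$ is chosen before $a_t$. Take one context and the two functions $f_i(a)=\frac12+\frac12\sqrt{\Lambda/T}\,\mathbb 1[a=i]$, $i=1,2$. An adversary who sees $a_t$ can make every reward $\frac12$ with energy at most $\Lambda$. This forces regret $\sqrt{\Lambda T}/4$ under one of the two functions.

### 3.2 Unknown Energy Case (Section 5)

For random noise, Jia et al. (2024) and Pacchiano (2024) obtain $\sqrt\Lambda$ growth without knowing $\Lambda$. Here, a learner with regret $\tilde O(d)$ on noiseless data must have regret growing linearly in $\Lambda$. We determine the whole trade-off.

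### 3.3 Learning from Contrasts (Section 6)

If the eluder dimension is measured on differences between actions, the random-noise rate holds for arbitrary noise. This covers finite classes of bounded linear functions.

### 3.4 Comparison with Earlier Guarantees

The earlier contextual guarantees that we know to apply here all contain a power of $T$.

- Exp4 gives $\sqrt{AT\log|\mathcal F|}$ (Auer et al., 2002).
- Using the members of $\mathcal F$ as loss predictors gives $\sqrt{|\mathcal F|\Lambda}\,T^{1/4}$, omitting other factors (Wei et al., 2020).
- Corruption-robust algorithms pay for $\sum_t|\epsilon_t|$, which can equal $\sqrt{\Lambda T}$ (Ye et al., 2023).
- Semiparametric bandits allow the same kind of shift, with regret $\tilde O(k\sqrt T)$ for linear classes of dimension $k$ (Krishnamurthy et al., 2018).

## 4 Known Energy Case

### 4.1 Lower Bound

**Theorem 4.1.** Let $A\ge2$, $B\ge1$, $T\ge AB$ and $d\ge C(AB+\log T)\log T$ be integers, and let $\Lambda\ge0$. There is a class $\mathcal F$ with $A$ actions, $d_{\rm elu}(\mathcal F;0)\le d$ and $\log|\mathcal F|\le B\log T$, on which every learner has
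$$\mathbb ER_T\ge c\min\big\{\sqrt{ABd\Lambda}+d,\ \sqrt{ABT}\big\}$$
for some $f^\star\in\mathcal F$ and some deterministic sequence $(x_t,\epsilon_t)$ of energy at most $\Lambda$.

*Proof sketch.* Start with a class that is hard even without noise, and so has large eluder dimension. Give every function a random signature: at each context, add either $0$ or $\kappa\approx1/\sqrt d$ to all its actions. Signatures separate functions after about $d$ observations, so the eluder dimension falls to $d$. The adversary erases the signature at a cost of $\kappa^2$ per round. Appendix C gives the full proof. ∎

One can multiply the whole noise sequence by a single fair sign. Each $\epsilon_t$ then has mean zero, the total variance is at most $\Lambda$, and the bound loses only a factor of two. So dependence across rounds is enough to invalidate the rate $\sqrt{A\Lambda}+d$.

### 4.2 Upper Bound

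Algorithm 1 has three elements.

**1. Random audits.** When the version space has width about $w$, the learner plays the most disputed action with probability $w^2/\Lambda$. The adversary cannot foresee these audits, so they receive noise energy of only about $w^2$. This keeps the number of audits at $\tilde O(d)$. It also bounds the sum of squared widths in the other rounds by $\tilde O(d\Lambda)$.

**2. Importance weighting inside the width.** In the other rounds, the rewards of plausible actions differ by $O(w)$. We run a variant of Exp4 on the losses measured from a baseline. Its regret scales with the squared widths and the energy.

**3. Sharing the clipped loss.** A large $\epsilon_t$ can make a loss very negative, so its importance-weighted estimate must be clipped. All actions share the same noise. The part clipped from *any* plausible action can therefore be read off from the action that was played, up to $O(w)$. We restore it without importance weighting.

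> **Algorithm 1 (AuditCB).** Input: a budget $\Lambda_0>0$. Set all scores $S_w(f)=0$ and $\eta=\min\{\frac1{12},\sqrt{L/(Ad\Lambda_0)}\}$. In round $t$:
>
> 1. Compute $u_t=\max_{a}\max_{f,f'\in\mathcal F_t}|f(x_t,a)-f'(x_t,a)|$. If $u_t\le1/T$, play any action in $\mathcal A_t$ and end the round. Otherwise let $w_t$ be the scale of $u_t$.
> 2. With probability $\rho(w_t)=\min\{1,w_t^2/\Lambda_0\}$, *audit*. Play an action attaining $u_t$. Add $\min\{1,(f(x_t,a_t)-r_t)^2/w_t^2\}$ to each $S_{w_t}(f)$. Delete every $f$ with $S_{w_t}(f)>\iota+2$.
> 3. Otherwise call Algorithm 2 with $m_t=\max_{f\in\mathcal F_t}\max_af(x_t,a)$ and $h_t=2w_t$.

> **Algorithm 2 (SharedExp4).** Input: $\eta\le\frac1{12}$. All weights $W(f)$ start at $1$. Each call supplies $x_t$, $\mathcal F_t$, a baseline $m_t\in[0,1]$ and a spread $h_t\in[0,2]$.
>
> 1. Draw $f\in\mathcal F_t$ with probability proportional to $W(f)$ and play $a_t=\pi_f(x_t)$. Let $p_t$ be the law of $a_t$.
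> 2. With $\ell=m_t-r_t$, define for $a\in\mathcal A_t$
> $$Z_t(a)=\mathbb 1[a=a_t]\max\Big\{\frac{\eta\ell}{p_t(a)},-\frac14\Big\}-\Big(\eta(h_t-\ell)-\frac{p_t(a)}4\Big)_+ .$$
> 3. For each $f\in\mathcal F_t$, divide $W(f)$ by $1+Z_t(\pi_f(x_t))$.

**Theorem 4.2.** With probability at least $1-\delta$, Algorithm 1 satisfies
$$R_t\lesssim\iota^2\big(\sqrt{Ad\Lambda_0L}+d\big)+L$$
for every $t\le T$ such that $\sum_{s\le t}\epsilon_s^2\le\Lambda_0$.

The proof is in Appendix D. Running either Algorithm 1 or Exp4, whichever has the smaller bound, matches Theorem 4.1.

**Comparison with VarCB of Jia et al. (2024).** VarCB also separates rounds that resolve disagreement from rounds of randomized play. It resolves disagreement whenever a threshold is crossed, and otherwise relies on regression. Under arbitrary noise, disagreement of size $w$ can persist for about $d\Lambda/w^2$ rounds, and regression is biased. This is why we subsample the first kind of round and use importance weighting in the second.

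## 5 Unknown Energy Case

**Regret lower bound.** The energy cannot be estimated from the data, because noisy rewards from one function can look exactly like noiseless rewards from another.

**Theorem 5.1.** Let $2\le A\le T$, $d\ge C(A+\log T)\log T$ and $\gamma\ge A$. There is a class with $A$ actions, $d_{\rm elu}(\mathcal F;0)\le d$ and $|\mathcal F|\le T^2$ with the following property. Suppose a learner has $\mathbb ER_T\le\gamma$ whenever the noise is identically zero. Then for every $\Lambda\ge0$, some instance of energy at most $\Lambda$ gives it
$$\mathbb ER_T\ge c\,\frac{A\min\{d\Lambda,T\}}{\gamma}-1 .$$

**Regret upper bound.** We run copies of Algorithm 1 at geometrically decreasing sampling rates, following Lykouris et al. (2018) and Wei et al. (2022). A rarely updated copy receives little energy, so it stays reliable and can test the faster copies.

The test uses the *regression forecaster*. This predicts $\mu_t(a)$, the average of $f(x_t,a)$ under weights $\exp(-\frac12\sum_s(f(x_s,a_s)-r_s)^2)$, where $s$ ranges over its past training rounds.

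> **Algorithm 3.** Input: $\gamma\ge d+AL$. Let $\Gamma=\iota\gamma^2/(AdL)$ and $K=\lceil\log_2T\rceil$. Create active copies $1,\dots,K$ of Algorithm 1, with budget $3\Gamma$ and confidence $\delta/(2K)$. Let $G$ be their bound from Theorem 4.2, plus $L+\iota\sqrt\Gamma$. Give copy $k$ a forecaster $\mu^k$ over $\mathcal F$ and a total $\hat Y^k=0$. In round $t$:
>
> 1. Each active copy $k$ proposes an action $a_t^k$, using fresh coins.
> 2. Independently, set $k_t=k$ with probability $2^{-k}$ for each active $k$, and $k_t=0$ otherwise.
> 3. If $k_t=k\ge1$, play $a_t^k$ and update only copy $k$ and $\mu^k$. If $k_t=0$, play the proposal of the lowest active copy and update no copy or forecaster.
> 4. For each active $k$, add $\mu_t^k(a_t^k)+2^k\mathbb 1[k_t=k](r_t-\mu_t^k(a_t^k))$ to $\hat Y^k$.
> 5. Deactivate every $j$ such that $\hat Y^k-\hat Y^j>20G2^k$ for some active $k>j$.

**Theorem 5.2.** With probability at least $1-\delta$, Algorithm 3 satisfies
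$$R_T=\tilde O\big(\gamma+Ad\Lambda L/\gamma\big),$$
where $\Lambda$ is the realized energy.

Both proofs are in Appendix E. The choice $\gamma=d+AL$ gives regret $\tilde O(d+AL(1+\Lambda))$ with no knowledge of the noise. By Theorem 5.1, this linear growth is necessary up to $\Lambda=T/d$.

## 6 Learning from Contrasts

**Definition 6.1 (Contrast eluder dimension).** Let $\partial f(x,a,b)=f(x,a)-f(x,b)$. We write $d_\partial\ge1$ for a known bound on $d_{\rm elu}(\{\partial f:f\in\mathcal F\};1/T^2)$.

Signatures have no effect on $d_\partial$. For bounded linear functions in dimension $k$, the contrasts are linear too, so one can take $d_\partial=O(k\log T)$ (Russo and Van Roy, 2013).

**Algorithm.** We replace each audit by a *duel*, a fair coin flip between two actions. As in Greenewald et al. (2017) and Krishnamurthy et al. (2018), the coin turns the common noise into symmetric noise on a contrast. We also lower the learning rate when the weighted functions disagree widely. As a result, a very noisy duel costs only $O(1)$ further duels.

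> **Algorithm 4 (DuelCB).** Proceed in runs with $E=2,4,8,\dots$, each started from scratch. Let $\mu_t$ be the regression forecaster over $\mathcal F_t$, trained on all rounds of the run. End the run once $\sum_t(\mu_t(a_t)-r_t)^2>E-1$.
>
> Put $\eta=\min\{\frac1{12},\sqrt{L/(AE)}\}$ and $c_0=1/1500$. For each scale $w$, define $\rho(w)$ and $\omega=\omega(w)$ by
> $$\begin{aligned}&\rho(w)=\min\{1,d_\partial Lw^2/E\},&&\omega=w,&&\text{if }A<d_\partial,\\&\rho(w)=1,&&\omega^2=\max\{w^2,w\sqrt{E/(d_\partial L)}\},&&\text{if }A\ge d_\partial.\end{aligned}$$
> Let $d_w=d_\partial\omega^2/w^2$, and initialize $U_w(f)=1$, $S_w(f)=0$ and $Q_w=0$. In round $t$:
>
> 1. Compute $u_t=\max_{a,b\in\mathcal A_t}\max_{f,f'\in\mathcal F_t}|\partial f-\partial f'|(x_t,a,b)$. If $u_t\le1/T$, play any action in $\mathcal A_t$ and end the round. Otherwise let $w=w_t$ be the scale of $u_t$, and let $m_t=\max_{a\in\mathcal A_t}\mu_t(a)$.
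> 2. With probability $1-\rho(w)$, call Algorithm 2 with $m_t$ and $h_t=w$, and end the round.
> 3. Otherwise *duel* at a point $z=(x_t,a,b)$ attaining $u_t$. Draw a fair sign $\zeta$. Play $a$ if $\zeta=1$ and $b$ if $\zeta=-1$.
> 4. Let $q\propto U_w$ on $\mathcal F_t$ and $g=\mathbb E_{f\sim q}\partial f(z)$. Set
> $$D_f=\frac{\partial f(z)-g}{\omega},\quad y=\frac{2\zeta(r_t-m_t)-g}{\omega},\quad v=\mathbb E_{f\sim q}D_f^2,\quad\lambda=\frac{c_0}{\max\{1,d_wv\}} .$$
> Let $\theta=\mathbb 1[|y|\le7]$, and let $\bar y$ be $y$ clipped to $[-9,9]$.
> 5. For $f\in\mathcal F_t$, divide $U_w(f)$ by $1+\lambda(\theta D_f^2-2D_f\bar y)$, and add $\theta\lambda(D_f^2+v/2)$ to $S_w(f)$. Add $1-\theta$ to $Q_w$. Delete every $f$ with $S_w(f)>L+Q_w/d_w$.

**Regret upper bound.**

**Theorem 6.1.** With probability at least $1-\delta$, Algorithm 4 satisfies
$$R_T=\tilde O\Big(\sqrt{\min\{A,d_\partial\}\Lambda L}+d_\partial L\Big),$$
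where $\Lambda$ is the realized energy.

The proof is in Appendix F. With $d$ in place of $d_\partial$, this is the combined guarantee of Jia et al. (2024) and Pacchiano (2024) for random noise with revealed variances.

## 7 Open Questions

**Many actions.** Our upper bounds hold for every $A$, but the lower bounds need $d$ to exceed $A$ by logarithmic factors. We do not know the rate in terms of $d$ when $A\gg d$.

**The factor $\log|\mathcal F|$ in the trade-off.** Theorems 5.1 and 5.2 differ by this factor. It is $O(\log T)$ in the hard class, but its role for larger classes is open.

**Computation.** Our algorithms enumerate $\mathcal F$. We do not know whether regression oracles suffice.

# Appendices

## A Related Work

**Variance-dependent bounds.** After Jia et al. (2024), Ye et al. (2025) treated heavy tails, and He and Gu (2025) proved lower bounds for general variance sequences in linear bandits. Both assume conditionally zero-mean noise.

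**Non-random perturbations.** Adversarial shifts common to all actions come from the semiparametric literature (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim et al., 2025). Wei et al. (2020) proved an earlier impossibility of adapting to an unknown second-order error, for agnostic policy classes.

**Borrowed techniques.** Our base hard class is a product of the instances of Wei et al. (2020) and Jia et al. (2024), which resemble apple tasting (Helmbold et al., 2000). Encoding a function's identity in small reward differences is a known device; see Brukhim et al. (2025). Our weight updates are reciprocal forms of Prod (Cesa-Bianchi et al., 2007), and clipping importance-weighted estimates is standard. Algorithm 3 uses doubly robust estimates (Dudík et al., 2011). The learning rate in Algorithm 4 is related to uncertainty weighting (Zhao et al., 2023; Ye et al., 2023).

## B Technical Tools

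**Lemma B.1.** Let $(X_s)$ be adapted, with conditional means $\bar X_s$ and conditional variances $V_s$. Each statement below holds for all $t$ simultaneously with probability at least $1-e^{-\iota}$. Sums are over $s\le t$.

1. If $X_s>0$ and $\bar X_s\le1$, then $\sum\log X_s\le\iota$.
2. If $X_s\in[0,1]$, then $\sum X_s\le2\sum\bar X_s+\iota$.
3. If $X_s\in[0,1]$, then $\sum\bar X_s\le2\sum X_s+2\iota$.
4. If $|X_s|\le1$, $\bar X_s=0$ and $\lambda\in(0,1]$ is fixed, then $\sum X_s\le\lambda\sum V_s+\iota/\lambda$.

*Proof.* Part 1 is Ville's inequality for nonnegative supermartingales. Apply it to $e^{X_s-2\bar X_s}$, $e^{\bar X_s/2-X_s}$ and $e^{\lambda X_s-\lambda^2V_s}$. These have conditional mean at most one, because $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, and $e^x\le1+x+x^2$ on $[-1,1]$. ∎

We always condition on the past, $x_t$ and $\epsilon_t$, and write $\mathbb E_t$ for the expectation over the coin under discussion. When an argument needs a hypothesis such as $f^\star\in\mathcal F_t$, we freeze the process once it fails. This is legitimate because the hypothesis is decided before the coin is drawn. The number of scales in $(1/T,2]$ is at most $J=\log_2T+2\lesssim\iota$.

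**Lemma B.2 (after Russo and Van Roy, 2013).** Suppose $(z_i,g_i,g_i')_{i\le n}$ satisfy $|g_i-g_i'|(z_i)>\alpha$ and $\sum_{j<i}(g_i-g_i')^2(z_j)\le\beta\alpha^2$ for all $i$. Then $n\le(\beta+1)d_{\rm elu}(\mathcal G;\alpha)$.

*Proof.* Take $\lfloor\beta\rfloor+1$ bins and insert the indices in order. Place $i$ in a bin whose members contribute at most $\alpha^2$ to the sum for $i$. Such a bin exists by pigeonhole. Each bin is then a sequence as in Definition 2.1. ∎

**Lemma B.3 (after Cesa-Bianchi and Lugosi, 2006).** Run the regression forecaster over nested subsets of $\mathcal F$ that contain $f^\star$. On its training rounds,
$$\sum_t(\mu_t(a_t)-r_t)^2\le\sum_t\epsilon_t^2+2\log|\mathcal F| .$$

*Proof.* For $r\in[0,1]$, the map $y\mapsto e^{-(y-r)^2/2}$ is concave on $[0,1]$. So each round multiplies the total weight by at most $e^{-(\mu_t(a_t)-r_t)^2/2}$, and deletions only reduce it. The total starts at most $|\mathcal F|$ and is at least the weight of $f^\star$. ∎

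## C Omitted Proofs in Section 4.1

In a sequence as in Definition 2.1, the points are distinct, and so are the unordered pairs of functions. Indeed, a repetition at $j<i$ would give $|g_i-g_i'|(z_j)>\alpha_0$.

**Lemma C.1 (Signatures).** Let $\mathcal X$ be finite, let $\mathcal H\subset\{\frac14,\frac12,\frac34\}^{\mathcal X\times\mathcal A}$, and let $0<\kappa\le\frac18$. There are maps $\chi_h:\mathcal X\to\{0,1\}$ such that the class $\mathcal F$ of functions $f_h(x,a)=h(x,a)+\kappa\chi_h(x)$, $h\in\mathcal H$, satisfies
$$d_{\rm elu}(\mathcal F;0)\le4\kappa^{-2}+32A\log|\mathcal H|+A+\lceil16\log(2|\mathcal X|)\rceil^2 .$$

*Proof.* Put $k=\lceil16\log(2|\mathcal X|)\rceil$ and $n=\lceil\max\{4/(A\kappa^2),32\log|\mathcal H|\}\rceil$. Draw all $\chi_h(x)$ as independent fair bits.

Fix $n$ distinct contexts and a forest with $k$ edges on the vertex set $\mathcal H$. Consider the $kn$ events $\chi_h(x)\ne\chi_{h'}(x)$, one for each chosen context $x$ and edge $\{h,h'\}$. Since the forest has no cycle, they are independent, each with probability $\frac12$. By Hoeffding's inequality, fewer than $kn/4$ of them occur with probability at most $e^{-kn/8}$. There are at most $|\mathcal X|^n|\mathcal H|^{2k}<e^{kn/8}$ choices of contexts and forest. So we can fix $\chi$ such that at least $kn/4$ events occur for every choice.

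Suppose $\mathcal F$ has a sequence as in Definition 2.1 of length $An+k^2$. Necessarily $\alpha_0<1$.

Each context occurs at most $A$ times among the first $An$ points. Sort these points by context and deal them cyclically into $A$ groups. Each group then has $n$ distinct contexts.

The last $k^2$ pairs form a simple graph on $\mathcal H$. A graph whose spanning forest has $j$ edges has at most $j(j+1)/2\le j^2$ edges. Hence these pairs contain a forest with $k$ edges.

Apply the property of $\chi$ to this forest and each group. By averaging, some edge $\{h,h'\}$ has $\chi_h\ne\chi_{h'}$ on at least $An/4\ge\kappa^{-2}$ of the first $An$ points. At each such point $|f_h-f_{h'}|\ge\kappa$, because $h-h'$ is a multiple of $\frac14$ and $\kappa\le\frac18$. The squared differences of this pair therefore sum to at least $1>\alpha_0^2$, a contradiction. ∎

**The hard instance.** Fix integers $B,N\ge1$ and $\tau\ge0$ with $BN\tau\le T$. The contexts are $[B]\times[N]$ and one dummy context. The actions are $0,\dots,A-1$. Let $P=N(A-1)$.

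A function $h\in\mathcal H$ selects, for each block $b\in[B]$, either nothing or one of the $P$ pairs $(i,a)$ with $i\in[N]$ and $a\ne0$. Its value is $\frac12$ at action $0$ and at the dummy context. For $a\ne0$, its value at $((b,i),a)$ is $\frac34$ if $(i,a)$ is selected in block $b$, and $\frac14$ otherwise. Let $h_0$ select nothing in every block.

Form $\mathcal F$ by Lemma C.1, or set $\kappa=0$ and $\mathcal F=\mathcal H$. The adversary shows the blocks in order, with each context repeated $\tau$ times. When $f^\star=f_h$, it uses
$$\epsilon_t=\kappa\big(\chi_{h_0}(x_t)-\chi_h(x_t)\big).$$
The remaining rounds use the dummy context and zero noise. The energy is at most $\kappa^2BN\tau$, and it is zero when $h=h_0$. Within the blocks, the rewards are $h(x_t,a)+\kappa\chi_{h_0}(x_t)$, and the second term does not depend on $h$.

**Lemma C.2.** Fix a learner, a block, and the selections in the other blocks. Let $R_0$ be the expected regret in the block when nothing is selected there. Let $\bar R$ be its average over the $P$ possible selections. Then
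$$\bar R\ge\frac\tau4\Big(1-\frac{4R_0}P\Big).$$

*Proof.* When nothing is selected, each nonzero action costs $\frac14$. So the learner tries at most $4R_0$ pairs in expectation. Couple the learner's coins across selections. If $(i,a)$ is not tried in this run, then the block unfolds identically when $(i,a)$ is selected. In that case each of the $\tau$ rounds at its context costs at least $\frac14$. ∎

**Proof of Theorem 4.1.** Let
$$n=\min\big\{T,\ \max\{d\Lambda/8,\ d^2/(AB)\}\big\}\ge AB,\qquad N=\lfloor\sqrt{n/(AB)}\rfloor,\qquad\tau=P .$$
Then $BN\tau\le n$, $|\mathcal X|\le T$ and $|\mathcal H|=(P+1)^B\le T^B$.

If $n\le d\Lambda/8$, take $\kappa^2=8/d$. The energy is at most $\Lambda$. For $C$ large, we have $\kappa\le\frac18$, and Lemma C.1 gives eluder dimension at most $d$.

Otherwise $n\le d^2/(AB)$, and we take $\kappa=0$. The functions then differ at only $BP\le\sqrt{ABn}\le d$ points, which bounds the eluder dimension.

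Now draw $h$ at random. Independently in each block, select nothing with probability $\frac12$, and otherwise select a uniform pair. Lemma C.2 gives $R_0+\bar R\ge P/4$ in each block. The average regret is thus at least $BP/8\ge\sqrt{ABn}/32$, which is the claimed bound. ∎

## D Omitted Proofs in Section 4.2

### D.1 Analysis of SharedExp4

A call to Algorithm 2 is *valid* if $f^\star\in\mathcal F_t$ and $|f^\star(x_t,a)-f^\star(x_t,b)|\le h_t$ for all $a,b\in\mathcal A_t$. Put
$$M_t=h_t+\max_{a\in\mathcal A_t}|m_t-r_t(a)|\le3 .$$

**Lemma D.1.** With probability at least $1-3e^{-\iota}$, every initial segment of valid calls satisfies
$$\sum_t\Delta_t(a_t)\le\frac{5L}\eta+32\eta A\sum_tM_t^2 .$$

*Proof.* Fix a valid call, drop the index $t$, and write $\ell(a)=m-r(a)$. Since $\eta M\le\frac14$, we have $Z(a)\ge-\frac12$.

*Bias.* The first term of $Z(a)$ has expectation
$$\max\{\eta\ell(a),-p(a)/4\}=\eta\ell(a)+\big(-\eta\ell(a)-p(a)/4\big)_+ .$$
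The noise is common to all actions, so $|\ell(a_t)-\ell(a)|\le h$ whichever action is played. Therefore
$$0\le\big(\eta(h-\ell(a_t))-p(a)/4\big)_+-\big(-\eta\ell(a)-p(a)/4\big)_+\le2\eta h .$$
Both positive parts vanish when $p(a)\ge4\eta M$. It follows that
$$\mathbb E_tZ(a)\le\eta\ell(a),\qquad\sum_ap(a)\,\mathbb E_tZ(a)\ge\eta\langle p,\ell\rangle-8A\eta^2M^2.\tag{1}$$

*Second moment.* The two terms of $Z(a)$ have magnitudes at most $\mathbb 1[a=a_t]\eta M/p(a)$ and $\eta M$. Hence
$$\sum_ap(a)\,\mathbb E_tZ(a)^2\le(2A+2)\eta^2M^2\le4A\eta^2M^2.\tag{2}$$

*Potential.* The call multiplies the total weight of $\mathcal F_t$ by $\Phi_t=\sum_ap(a)/(1+Z(a))$. For $z\ge-\frac12$ we have $1/(1+z)\le1-z+2z^2$. With $a_t^\star=\pi_{f^\star}(x_t)$, (1) and (2) give
$$\mathbb E_t\Phi_t\le e^{-\eta\langle p_t,\ell_t\rangle+16A\eta^2M_t^2},\qquad\mathbb E_t[1+Z_t(a_t^\star)]\le e^{\eta\ell_t(a_t^\star)} .$$
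The weight of $f^\star$ is at most the total weight, and deletions only reduce the total. So
$$-\sum_t\log(1+Z_t(a_t^\star))\le\log|\mathcal F|+\sum_t\log\Phi_t .$$
Apply Lemma B.1(1) to each of the two sums, and use $\langle p_t,\ell_t\rangle-\ell_t(a_t^\star)=\mathbb E_t\Delta_t(a_t)$. This gives
$$\eta\sum_t\mathbb E_t\Delta_t(a_t)\le\log|\mathcal F|+2\iota+16A\eta^2\sum_tM_t^2 .$$
Lemma B.1(2) converts this into the stated bound. ∎

### D.2 Proof of Theorem 4.2

Consider the rounds up to any $t$ with $\sum_{s\le t}\epsilon_s^2\le\Lambda_0$.

*The true function survives.* In a round $s$ of scale $w$, the increment of $S_w(f^\star)$ lies in $[0,1]$. Its conditional mean is at most $\rho(w)\epsilon_s^2/w^2\le\epsilon_s^2/\Lambda_0$. By Lemma B.1(2), $S_w(f^\star)\le2+\iota$ at every scale, so $f^\star$ is not deleted.

*There are few audits.* Consider an audit at scale $w$, and let $f,f'$ attain its width. They differ by more than $w/2$ at the audited point. At any earlier audit $(z,r)$ of the same scale, both were in the version space, so $|f-f'|(z)\le w$. Consequently
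$$\frac{|f-f'|(z)}w\le\min\Big\{1,\frac{|f(z)-r|}w\Big\}+\min\Big\{1,\frac{|f'(z)-r|}w\Big\}.$$
Both scores are at most $\iota+2$. So the squared differences over the earlier audits sum to at most $4(\iota+2)w^2$. Lemma B.2 with $\alpha=w/2\ge1/T^2$ bounds the number of audits at scale $w$ by $(16\iota+33)d$.

*The other rounds have small total width.* If $\rho(w)=1$, every round of scale $w$ is an audit. Otherwise, let $n_w$ be the number of rounds of scale $w$. Lemma B.1(3) and the bound on audits give $n_ww^2/\Lambda_0\lesssim d\iota$. Thus the calls to Algorithm 2 satisfy
$$\sum_sw_s^2\lesssim J\iota\,d\Lambda_0.\tag{3}$$

*The calls are valid.* Let $a=\pi_f(x_s)$ with $f\in\mathcal F_s$, and let $(f',a')$ attain the maximum defining $m_s$. Then
$$m_s\ge\max_bf^\star(x_s,b)\ge f^\star(x_s,a)\ge f(x_s,a)-u_s\ge f(x_s,a')-u_s\ge m_s-2u_s .$$
So the call is valid and $M_s\le4w_s+|\epsilon_s|$. The same chain shows that the rounds with $u_s\le1/T$ contribute regret at most $2$ in total.

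*Conclusion.* Each audit costs at most one. Lemma D.1 and (3) give
$$R_t\lesssim J\iota d+L/\eta+\eta J\iota\,Ad\Lambda_0 .$$
Substituting $\eta$ proves the bound. The failure probability is at most $(2J+3)e^{-\iota}\le\delta$. ∎

## E Omitted Proofs in Section 5

### E.1 Upper Bound

**Proof of Theorem 5.2.** Since $\gamma\ge2\sqrt{AdL}$, we have $\Gamma\ge\iota$. Also $G=\tilde O(\gamma)$.

The choice of $k_t$ is independent of the proposals, so we may regard it as drawn first. Each copy therefore faces an adversary as in Section 2 on its update rounds. With probability at least $1-\delta/2$, Theorem 4.2 holds for all copies.

While copy $k$ is active, define
$$Y_t^k=\sum_{s\le t}r_s(a_s^k),\qquad V_t^k=\sum_{s\le t}\Delta_s(a_s^k),\qquad\xi_s^k=r_s(a_s^k)-\mu_s^k(a_s^k),\qquad I_s^k=\mathbb 1[k_s=k].$$
Note that $Y_t^k-Y_t^j=V_t^j-V_t^k$.

Apply Lemma B.1 to the coin $k_s$, now conditioning also on the proposals. Outside an event of probability $5Ke^{-\iota}\le\delta/2$, the following hold for every copy while it is active:
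$$\sum_sI_s^k\epsilon_s^2\le2\cdot2^{-k}\Lambda+\iota,\qquad2^{-k}V_t^k\le2\sum_sI_s^k\Delta_s(a_s^k)+2\iota,\tag{4}$$
$$2^{-k}\sum_s(\xi_s^k)^2\le2\sum_sI_s^k(\xi_s^k)^2+2\iota\le4\cdot2^{-k}\Lambda+4L,\tag{5}$$
$$2^{-k}|\hat Y_t^k-Y_t^k|=\Big|\sum_s(I_s^k-2^{-k})\xi_s^k\Big|\le\frac{2^{-k}}{\sqrt\Gamma}\sum_s(\xi_s^k)^2+\iota\sqrt\Gamma.\tag{6}$$
The last inequality in (5) uses Lemma B.3 and (4).

Let $k^\star$ be the least $k\ge1$ with $2^{-k}\Lambda\le\Gamma$. Then $k^\star\le K$ and $2^{k^\star}\le2+2\Lambda/\Gamma$. This index is random, which is harmless because the bounds above hold for all $k$.

By (4), a copy $k\ge k^\star$ receives energy at most $3\Gamma$. Its regret on its own update rounds is then at most $G$. Using (4) again, and then (5) and (6), we obtain
$$V_t^k\le4G2^k\quad(k\ge k^\star),\qquad|\hat Y_t^k-Y_t^k|\le8G2^{\max\{k,k^\star\}}\quad(\text{all }k).$$

For $k>j\ge k^\star$, these give $\hat Y_t^k-\hat Y_t^j\le V_t^j+16G2^k\le20G2^k$. So no copy $j\ge k^\star$ is ever deactivated.

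If a copy $j<k^\star$ survives round $t$, it has passed the test against $k^\star$. Hence
$$V_t^j=V_t^{k^\star}+Y_t^{k^\star}-Y_t^j\le(4+20+16)G2^{k^\star}.$$
Its last active round adds at most one.

Every round either plays the proposal of an active copy $j\le k^\star$ or is an update round of a copy $k>k^\star$. Therefore
$$R_T\le K(40G2^{k^\star}+1)=\tilde O(\gamma+\gamma\Lambda/\Gamma)=\tilde O(\gamma+Ad\Lambda L/\gamma).\qquad∎$$

### E.2 Lower Bound

**Proof of Theorem 5.1.** Let $N=\lceil8\gamma/(A-1)\rceil\le17\gamma/A$. If $N>T$, the claimed bound is negative for small $c$, and any singleton class works.

Otherwise use the class of Appendix C with $B=1$ and $\kappa^2=8/d$. It has at most $AN\le T^2$ members, and its eluder dimension is at most $d$ by Lemma C.1.

Given $\Lambda$, let $n=\min\{T,d\Lambda/8\}$ and $\tau=\lfloor n/N\rfloor$. Every instance then has energy at most $\Lambda$. The instance $h_0$ is noiseless, so $R_0\le\gamma\le P/8$. Lemma C.2 gives
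$$\bar R\ge\frac\tau8\ge\frac{An}{136\gamma}-\frac18 .\qquad∎$$

## F Omitted Proofs in Section 6

Fix a run of Algorithm 4 with parameter $E$.

For $a,b\in\mathcal A_t$, some member of $\mathcal F_t$ has contrast at least $0$ at $(x_t,a,b)$, and some member has contrast at most $0$. Hence
$$|\partial f(x_t,a,b)|\le u_t\qquad\text{for all }f\in\mathcal F_t\text{ and }a,b\in\mathcal A_t.\tag{7}$$
The same holds for $\mu_t$, which is an average over $\mathcal F_t$.

Define $e_t=\min_{a\in\mathcal A_t}|\mu_t(a)-r_t(a)|$. It is determined before the learner's coins, and it is at most $|\mu_t(a_t)-r_t|$. The rule for ending a run gives the first bound below. When $f^\star\in\mathcal F_t$, (7) gives the second:
$$\sum_te_t^2\le E,\qquad\max_{a\in\mathcal A_t}|m_t-r_t(a)|\le e_t+2w_t.\tag{8}$$

In a duel, $|D_f|\le1$ for all $f\in\mathcal F_t$, since $\omega\ge w$. Checking the two signs shows that
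$$y=D_{f^\star}+\zeta\nu,\qquad\nu=\frac{r_t(a)+r_t(b)-2m_t}\omega,\tag{9}$$
and $\nu$ does not depend on $\zeta$.

**Lemma F.1.** With probability at least $1-Je^{-\iota}$, the function $f^\star$ is not deleted during the run.

*Proof.* Fix a scale $w$ and a duel with $f^\star\in\mathcal F_t$. Put $Z_f=\lambda(\theta D_f^2-2D_f\bar y)$ and $D=D_{f^\star}$. Then $|Z_f|\le19\lambda|D_f|\le\frac12$. We claim that
$$\mathbb E_t\big[(1+Z_{f^\star})e^{\theta\lambda D^2}\big]\le1.\tag{10}$$

Suppose first that $\theta=1$ for at least one sign. Then $|\nu|\le8$ by (9), so neither sign is clipped and $\mathbb E_t\bar y=D$. The left side of (10) is at most $(1-\lambda D^2)e^{\lambda D^2}\le1$.

Suppose instead that $\theta=0$ for both signs. Clipping is odd and nondecreasing, so
$$D\,\mathbb E_t\bar y=\tfrac D2\big(\mathrm{clip}(\nu+D)-\mathrm{clip}(\nu-D)\big)\ge0 .$$
Thus $\mathbb E_tZ_{f^\star}\le0$, and (10) holds again.

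By Lemma B.1(1), summing over the duels at scale $w$,
$$\sum\theta\lambda D^2\le\log U_w(f^\star)+\iota.\tag{11}$$

Next we bound the total weight. Since $\mathbb E_qD_f=0$, a duel multiplies it by
$$\mathbb E_q\frac1{1+Z_f}\le1-\theta\lambda v+722\lambda^2v\le\exp\big(-\theta\lambda v/2+(1-\theta)\lambda v/2\big).$$
We also have $\lambda v\le c_0/d_w$. Therefore
$$\log U_w(f^\star)\le\log|\mathcal F|-\sum\theta\lambda v/2+Q_w/d_w .$$
Together with (11), this gives $S_w(f^\star)\le L+Q_w/d_w$. A union bound over scales and induction over duels finish the proof. ∎

**Lemma F.2.** If $f^\star$ is not deleted, the number $N_w$ of duels at scale $w$ satisfies $N_w\lesssim d_wL+Q_w$, where $Q_w$ takes its final value.

*Proof.* Let $\beta=L+Q_w/d_w$, which bounds every threshold used at this scale. We count three kinds of duels.

- There are $Q_w$ duels with $\theta=0$.
- A duel with $\theta=1$ and $v>1/d_w$ adds at least $c_0/(2d_w)$ to $S_w(f^\star)$. There are at most $2d_w\beta/c_0$ of these.
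- The remaining duels have $\theta=1$ and $\lambda=c_0$. At one of them, let $f,f'$ attain $u_t>w/2$. Both have score at most $\beta$. Over earlier duels of this kind, $\sum(\partial f-\partial f')^2\le2\omega^2\sum(D_f^2+D_{f'}^2)\le4\omega^2\beta/c_0$. By Lemma B.2, there are $O(d_\partial\beta\omega^2/w^2)=O(d_w\beta)$ of these.

Finally, $d_w\beta=d_wL+Q_w$. ∎

**Proof of Theorem 6.1.** We work on the event of Lemma F.1.

If $\theta=0$, then $|\nu|>6$ by (9). By (8), $|\nu|\le(2e_t+4w)/\omega$, so $e_t>\omega$. The conditional probability that round $t$ increases $Q_w$ is therefore at most $\rho(w)e_t^2/\omega^2$. Lemma B.1(2) gives $Q_w\le2\rho(w)E/\omega^2+\iota$. With Lemma F.2,
$$N_w\lesssim d_\partial L\,\omega^2/w^2+\rho(w)E/\omega^2.\tag{12}$$
By (7), a round of scale $w$ costs at most $w\le2$. The rounds with $u_t\le1/T$ cost at most one in total.

*Case $A\ge d_\partial$.* All other rounds are duels. By (12) and the choice of $\omega$, scale $w$ costs at most $wN_w\lesssim d_\partial L+\sqrt{d_\partial LE}$.

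*Case $A<d_\partial$.* Here (12) gives $N_w\lesssim d_\partial L$, so the duels cost $\tilde O(d_\partial L)$. Algorithm 2 is called only at scales with $\rho(w)<1$. For such a scale, Lemma B.1(3) shows that the number $n_w$ of rounds satisfies $n_w\rho(w)\lesssim d_\partial L$, that is, $n_ww^2\lesssim E$. The calls are valid by (7), and $M_t\le e_t+3w_t$ by (8). Hence $\sum_tM_t^2\lesssim JE$. By Lemma D.1, the calls cost $\tilde O(\sqrt{ALE}+L)$.

In both cases the run has regret $\tilde O(\sqrt{\min\{A,d_\partial\}LE}+d_\partial L)$, except with probability $(3J+3)e^{-\iota}$.

A run with $E\ge T+1$ never ends, so there are at most $J$ runs. The total failure probability is at most $J(3J+3)e^{-\iota}\le\delta$. By Lemma B.3, a run with $E\ge\Lambda+2\log|\mathcal F|+1$ never ends either. Thus every run has $E\lesssim\Lambda+L$. Summing over runs and using $\sqrt{\min\{A,d_\partial\}}\,L\le d_\partial L$ completes the proof. ∎
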